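# Hub-Based Platoon Formation with Random Exits: Local Thresholds Are Within a Constant Factor of Clairvoyance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a corridor of platooning hubs can lose by operating without communication. We use the model of Johansson, Nekouei, Sun, Johansson and Mårtensson with piecewise-linear rewards and deterministic travel times. Arrivals are independent across hubs and time steps, with known but arbitrary time-varying distributions, and trucks exit independently between hubs. Performance is measured by the loss, which is the waiting cost plus the platooning benefit forgone by lead trucks. We construct thresholds, computed in advance, such that each hub releases its trucks when their number reaches the current threshold. The expected loss is at most an absolute constant times that of a clairvoyant planner who knows every arrival and every exit. The constant is large, but it does not depend on the number of hubs, the horizon, the costs, the exit probabilities or the traffic. In contrast, $H$ fully informed hubs that each maximize their own reward can lose a factor arbitrarily close to $H$. Holding trucks only at their entry hub, without knowing their exits, can lose a factor of order $\sqrt H$.

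## I. Introduction

### A. Motivation

Trucks save fuel by driving in platoons, and hubs along a highway let them wait for partners. A central planner could coordinate this waiting, but carriers may be unwilling to reveal their schedules and destinations.

Johansson et al. [1] modeled a corridor in which trucks join at any hub and exit at random between hubs. They simulated three Swedish hubs and found decentralized policies within about $8\%$ of the profit of a centralized policy. In that comparison, each hub maximizes its own reward under every information structure. This leaves a question open. *As the corridor grows, does the cost of having no information stay bounded relative to the true optimum of the corridor?*

The exits make this question difficult. As a platoon thins out, it must be regrouped with others. A truck delayed by one regrouping may miss its connection at the next, and these effects could accumulate over many hubs. We show that they need not.

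### B. Related work

Threshold policies are optimal at a single hub with suitable independent arrivals [2], [3]. The work [1] proves this for time-varying arrivals and extends it to a hub that follows a threshold-controlled hub. For longer corridors, it gives approximations without a performance bound.

The single-hub problem is equivalent to TCP acknowledgment [4]. A corridor without exits corresponds to message aggregation on a chain. With adversarial arrivals, centralized algorithms achieve constant ratios on chains [5], [6]. The distributed guarantees in [7]–[9] grow with the size or the costs of the network.

The closest results assume stochastic arrivals. Mari et al. [10] gave a constant ratio of expectations for aggregation toward the root of a tree. Lu, Ren and Liu [11] obtained a ratio below $2.111$ for requests that need arbitrary prescribed sets of resources, which includes paths with known endpoints. Both works consider the long run under time-homogeneous Poisson arrivals. In both, a request's route is known and is served all at once, also by the benchmark. Here the arrival distributions change arbitrarily over time, destinations are unknown to the hubs, and the benchmark may regroup trucks en route. Our constant does not improve on [11] in the setting of that paper.

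Several of our tools have precedents. Buying a network in advance and letting random demands rent the remainder is an idea from stochastic network design [12], [13]. Grouping by geometrically growing costs is used in [6], [8]. Opening departures backward in time resembles the lot-sizing algorithms of [14]. The "serve or wait" lower bound on an interval appears in [10]. The main new step is the control of accumulated delays in Lemma 4.

### C. Contributions

Under the assumptions in Section II, our contributions are the following.

- We turn any timetable into a threshold policy that uses only the local clock and the local number of trucks.
- We construct a timetable whose policy has expected loss at most $2.5\times10^5$ times the clairvoyant loss, in every corridor. To our knowledge, this is the first guarantee for the model of [1] that is independent of the number of hubs. We have not optimized the constant.
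- We show that no constant is possible if each hub maximizes its own reward. The same holds if trucks with unknown exits are held only at their entry hub.

### D. Outline

Section II gives the model. Section III constructs the policy, and Section IV compares it with the clairvoyant planner. Section V treats the two restricted classes of policies. Section VI concludes, and the appendices contain the proofs.

## II. System model

The hubs are numbered $1,\dots,H$, and travel times are deterministic. We shift the clock of each hub by the travel time from hub $1$. A truck released at local time $t$ then reaches the next hub at local time $t$. Each hub operates at local times $0,\dots,T$ and releases all remaining trucks at time $T$.

At time $t$, a *batch* of $X_t^h$ trucks joins the corridor at hub $h$. The variables $X_t^h$ are independent and have known distributions with finite means. A truck released from hub $h-1$ exits before hub $h$ with probability $l^h\in[0,1)$, independently of everything else.

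Let $N_t^h$ be the number of trucks at hub $h$, and let $U_t^h\le N_t^h$ be the number released. The hubs start empty, and
$$N_t^h=N_{t-1}^h-U_{t-1}^h+X_t^h+\Theta_t^h .$$
Here $\Theta_t^1=0$, and for $h>1$ the variable $\Theta_t^h$ is binomial with parameters $U_t^{h-1}$ and $1-l^h$.

As in [1], releasing $u$ out of $n$ trucks earns
$$R^h(n,u)=b^h\max(0,u-1)-c(n-u),$$
where $b^h>0$ and $c>0$. The total reward is therefore $\sum_{h,t}b^hU_t^h-L$, where
$$L=\sum_{h,t}\Big(b^h\mathbf 1_{U_t^h>0}+c\,(N_t^h-U_t^h)\Big)$$
is the *loss*. The expectation of $\sum_{h,t}b^hU_t^h$ does not depend on the policy, so maximizing the reward is the same as minimizing the loss.

The *clairvoyant planner* knows all arrivals and the exit of every truck. It chooses release times for each truck individually. We write $L^*$ for its expected minimum loss, which is a lower bound under every information structure.

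*Remark.* A multiplicative guarantee on the reward is impossible. Let $H=1$ and $b^1=2c$. Let one truck arrive at time $0$, and another at time $1$ with probability $1/4$. The best causal policy earns $0$, while the clairvoyant planner earns $c/4$. We therefore compare losses.

## III. Decentralized release policy: timetable approach

In this section, we first derive thresholds from a given timetable and then construct the timetable.

### A. Thresholds for a given timetable

A *timetable* $\mathcal S$ specifies a set $S^h\subseteq\{0,\dots,T\}$ of departures at each hub. Consider one group of $n$ trucks that stays together and pays nothing for a release in the timetable. Its costs of going and of waiting are
$$G_t^h(n)=b^h\mathbf 1_{n>0,\ t\notin S^h}+\mathrm E\,V_t^{h+1}\big(\mathrm{Bin}(n,1-l^{h+1})\big),\qquad W_t^h(n)=cn+V_{t+1}^h(n).$$
Here $V_t^h=\min(G_t^h,W_t^h)$ for $t<T$ and $V_T^h=G_T^h$. We put $V^{H+1}_t=0$ and $l^{H+1}=0$. Define
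$$\Phi(\mathcal S)=\sum_h b^h|S^h|+\sum_{h,t}\mathrm E\,V_t^h(X_t^h).$$

**Theorem 1.** *For every timetable $\mathcal S$, there are thresholds $\rho_t^h\ge1$, with $\rho_T^h=1$, such that the policy*
$$U_t^h=\begin{cases}N_t^h&\text{if }N_t^h\ge\rho_t^h,\\0&\text{otherwise}\end{cases}\tag{1}$$
*satisfies $\mathrm E L\le\Phi(\mathcal S)$.*

*Proof.* See Appendix A. ∎

Theorem 1 lets us plan for each batch separately, because merging batches can only help. The policy (1) has the same form as the single-hub policy of [1]. Only the thresholds differ.

### B. Construction of the timetable

In the rest of Sections III and IV, we scale costs so that $c=1$. We refer to $b^h$ as the length of the road after hub $h$.

**Blocks.** Let $\sigma_h=\prod_{j=2}^h(1-l^j)$. *Zone* $z\in\{0,1,\dots\}$ consists of the hubs with $16^{-z-1}<\sigma_h\le16^{-z}$. Let $D_h$ be the sum of $b^{h'}$ over the hubs $h'\ge h$ in the zone of $h$.

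A *block* is a maximal set of hubs with the same zone and the same value of $2^{\lceil\log_2D_h\rceil}$. Number the blocks $1,\dots,M$ along the corridor. For block $g$, denote the zone by $z_g$ and the common value by $B_g$. Put
$$r_g=2^{z_g}B_g,\qquad F_g=16^{z_g}B_g .$$

Let $p(g)$ be the first block $k>g$ with $r_k\ge r_g$, or $M+1$ if there is none. Let $\lambda(g)$ be the last block $k<g$ with $r_k>r_g$, or $0$ if there is none. The *run* and the *catchment* of $g$ are
$$\mathcal R_g=\{g,\dots,p(g)-1\},\qquad \mathcal C_g=\{\lambda(g)+1,\dots,g\}.$$
Trucks grouped at block $g$ will travel through its run without further waiting.

**Types.** A *type* $i=(a,t_i,x,y)$ describes a batch of $x\ge1$ trucks that joins at hub $a$ at time $t_i$. The auxiliary label $y\in[0,1]$ allows us to split sets of types exactly. The measure $\nu$ gives the set $\{(a,t,x)\}\times I$ the value $\Pr(X_t^a=x)\,|I|$. All integrals are with respect to $\nu$.

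The *origin* of $i$ is the block containing $a$, and its *weight* is $m_i=x/\sigma_a$. The expected number of its trucks that reach hub $h\ge a$ is $m_i\sigma_h$. For $w\in[0,\infty]$, let
$$\xi_g(w)=\frac{\min(w,B_g)}{F_g},\qquad q_g(i,w)=\min\{1,m_i\xi_g(w)\}.$$
Up to a constant, $B_gq_g(i,w)$ bounds the cheaper of waiting $w$ steps and traveling through the run alone.

For a time interval $J=[s,s')$ with integer or infinite endpoints, define
$$Q_g(J)=\int_{\text{origin in }\mathcal C_g,\ t_i\in J}q_g(i,s'-t_i).$$
Let $\Lambda_g$ be the maximum of $\sum_J\min\{1,Q_g(J)\}$ over families of disjoint intervals. This quantity depends only on the undelayed arrivals.

**State.** Algorithm 1 maintains a set $S$ of departures. Its *cells* are the intervals $(s,s']$ between consecutive elements of $S\cup\{-1,\infty\}$. Every type has a current time $\phi_i$, is *assigned* to a block, and is either *free* or *booked*. Free types have $\phi_i=t_i$. A type lies in the cell $(s,s']$ that contains $\phi_i$, and we write $w_i=s'-\phi_i$.

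Let $A_g$ be the set of types assigned to $g$ when the algorithm reaches block $g$. A cell is *admissible* if the types of $A_g$ in it satisfy three conditions:

- **(A1)** $\int q_g(i,w_i)\le1$ over the free types.
- **(A2)** $\int m_i\xi_g(w_i)\le1$ over the booked types.
- **(A3)** $m_i\xi_g(w_i)\le1$ for every booked type.

**Booking.** This procedure applies to a set of free types in a bounded cell $(s,s']$. A type in the set is *eligible* if $w_i\le B_g$ and $m_iw_i\le F_g$. If the eligible types have measure at most $1$, nothing is done. Otherwise, choose a subset of them with measure exactly $1$ and the largest weights. These types stay free. The other eligible types become booked and move to $\phi_i=s'$. The chosen types are their *witnesses*.

**Algorithm 1: Computation of the timetable**

Start with $S=S_0=\emptyset$. Every type is free and is assigned to its origin. For $g=1,\dots,M$, perform the following steps.

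1. *Open.* While some cell $(s^-,s']$ violates (A1), add to $S$ the largest integer $s\in(s^-,s')$ for which the free types of $A_g$ with $t_i\in[s,s')$ satisfy $\int q_g(i,s'-t_i)>1$. These types are the *founders* of $s$.
2. *Prune.* While some element of $S\setminus S_{\lambda(g)}$ can be deleted with all cells remaining admissible, delete one such element. Call the resulting set $S_g$.
3. *Move.* Move every booked type of $A_g$ with $w_i\le B_g$ to the right end of its cell. Then apply booking to the free types of $A_g$ in each bounded cell.
4. *Adopt.* In each bounded cell, the *candidates* are the types still assigned to their origin, with origin in $\mathcal R_g\setminus\{g\}$. If $\int q_g(i,w_i)\le1$ over the candidates, adopt them all. Otherwise, adopt a subset with integral exactly $1$, such that no rejected candidate arrives later than an adopted one. Apply booking to the adopted types of the cell.
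5. *Reassign.* Let $A_g^+$ consist of $A_g$ and the adopted types. We say that $g$ *handles* these types. Assign them to $p(g)$.

Output $S^h=S_g$ for every hub $h$ in block $g$.

**Theorem 2.** *The timetable of Algorithm 1 satisfies $\Phi(\mathcal S)\le2043\sum_gB_g\Lambda_g$.*

*Proof.* See Appendix B. ∎

Theorem 2 bounds the cost of the delayed traffic by a quantity defined from the undelayed traffic. The reason is that any weight pushed past a departure is matched by weight that really arrives after that departure. The founders and the adopted types supply this matching weight. The witnesses ensure that no departure is kept only for a large batch that rarely occurs.

## IV. Comparison with the clairvoyant planner

In this section, we show that the same quantity is a lower bound on the clairvoyant loss.

**Theorem 3.** $L^*\ge\frac1{120}\sum_gB_g\Lambda_g$.

*Proof.* See Appendix C. ∎

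The main result follows.

**Theorem 4.** *For every corridor satisfying the assumptions of Section II, there is a threshold policy of the form (1) with*
$$\mathrm E L\le 2.5\times10^5\,L^* .$$
*The thresholds depend only on the model parameters and the arrival distributions.*

*Proof.* Combine Theorems 1–3, and note that $2043\cdot120<2.5\times10^5$. ∎

Theorem 4 bounds the combined value of communication between hubs, advance notice of arrivals and disclosure of destinations. The thresholds are designed jointly, but no messages are exchanged during operation.

## V. Comparison with restricted policies

In this section, we show that the joint design and the waiting en route are both necessary for a constant bound.

**Theorem 5.** *The following statements hold.*

1. *For every $H$ and $\varepsilon>0$, there is a corridor with deterministic arrivals and no exits with the following property. If each hub maximizes its own reward, given the policies upstream, then $L\ge(H-\varepsilon)L^*$.*
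2. *For $H=k^2$ with $k\ge2$, there is a corridor with deterministic arrivals at hub $1$ only and the following property. If trucks wait only at hub $1$, and its decisions are independent of the exits, then $\mathrm EL\ge\frac{\sqrt H}{16}L^*$.*

*Proof.* See Appendix D. ∎

Part 1 applies to the hub-by-hub decomposition in [1] when it is solved exactly, however much the hubs know. Thus, in the worst case, the choice of objective can matter more than all the missing information. Part 2 shows that the single-service policies of [10], [11] do not suffice when exits are unknown.

## VI. Conclusion and future work

We showed that local thresholds attain the clairvoyant loss up to an absolute constant. The result covers independent time-varying arrivals, independent random exits, deterministic travel times and piecewise-linear rewards.

Our constant is far too large to explain the small numerical gaps in [1], and determining the best constant is open. For comparison, the optimal ratio is about $1.409$ for one hub with homogeneous Poisson arrivals in continuous time [11]. Other directions are random travel times and networks in which roads branch.

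## Appendix A: Proof of Theorem 1

Write $\Delta f(n)=f(n+1)-f(n)$. For $\pi\in[0,1]$,
$$\Delta\,\mathrm Ef(\mathrm{Bin}(n,\pi))=\pi\,\mathrm E\,\Delta f(\mathrm{Bin}(n,\pi)),\tag{2}$$
so binomial thinning preserves concavity. By backward induction, each $V_t^h$ is concave and vanishes at $0$. It is therefore subadditive.

We next prove, by backward induction on $h$ and $t$, that
$$\Delta G_t^h(n)\le\Delta V_t^h(n)\le\Delta W_t^h(n)\qquad(n\ge1,\ t<T).\tag{3}$$
For every $j\ge0$, we have $\Delta V_t^{h+1}(j)\le c+\Delta V_{t+1}^{h+1}(j)$. This is trivial if $h=H$. Otherwise it follows from (3) for $j\ge1$, and from $V_t^{h+1}(1)\le W_t^{h+1}(1)$ for $j=0$. By (2) and the induction hypothesis,
$$\Delta G_t^h(n)\le c+\Delta G_{t+1}^h(n)\le c+\Delta V_{t+1}^h(n)=\Delta W_t^h(n).$$
An increment of the minimum of two functions lies between their increments, which proves (3).

Thus $W_t^h-G_t^h$ is nondecreasing on $n\ge1$. It is eventually positive, because $G_t^h$ is bounded. Let $\rho_t^h$ be the first $n\ge1$ with $G_t^h(n)\le W_t^h(n)$, and let $\rho_T^h=1$. The policy (1) then attains the minimum that defines $V_t^h$.

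Put $K_t^h=b^h\mathbf 1_{U_t^h>0,\ t\notin S^h}+c(N_t^h-U_t^h)$. With $V^h_{T+1}=0$, we have
$$\mathrm EV_t^h(N_t^h)=\mathrm EK_t^h+\mathrm EV_{t+1}^h(N_t^h-U_t^h)+\mathrm EV_t^{h+1}(\Theta_t^{h+1}).$$
Subadditivity gives
$$V_t^h(N_t^h)\le V_t^h(N_{t-1}^h-U_{t-1}^h)+V_t^h(\Theta_t^h)+V_t^h(X_t^h).$$
Summing over $h$ and $t$ and cancelling yields $\sum\mathrm EK_t^h\le\sum\mathrm EV_t^h(X_t^h)$. Finally, $L\le\sum_hb^h|S^h|+\sum K_t^h$. ∎

## Appendix B: Proof of Theorem 2

We first record the geometry of the blocks and the invariants of the algorithm. We then bound the number of departures and the cost.

**Lemma 1.** *The blocks have the following properties.*

- *(a) If $g\in\mathcal R_k\setminus\{k\}$, then $p(g)\le p(k)$ and $\lambda(g)\ge k$. If $\lambda(g)>0$, then $\mathcal C_g\subseteq\mathcal R_{\lambda(g)}$.*
- *(b) We have $k\in\mathcal C_g$ exactly when $g$ is one of $k,p(k),p(p(k)),\dots$. If also $k\ne g$, then $\mathcal R_k\subseteq\mathcal C_g$, $z_k<z_g$, and $g$ is the first block of its zone.*
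- *(c) The road in $\mathcal R_g$ has length at most $\frac32B_g$, and $\sum_{k\in\mathcal R_g}B_k\le3B_g$.*
- *(d) For $j\ge1$, the blocks $k\in\mathcal C_g$ in zone $z_g-j$ each have $F_k\le8^{-j}F_g$, and their $F_k$ sum to at most $2\cdot8^{-j}F_g$.*

*Proof.* Part (a) follows from the definitions. We have $k\in\mathcal C_g$ exactly when $k\le g$ and $r_{k'}\le r_g$ for all $k\le k'\le g$. This gives the equivalence and the inclusion in (b). Within a zone, $B$ and $r$ at least halve from one block to the next. Hence $p(k)$, if it is a block, is the first block of a later zone. This completes (b).

All values of $r$ are powers of two. So a block of $\mathcal R_g$ in zone $z_g+j$, with $j\ge1$, has $B_k\le2^{-j-1}B_g$. The road from block $k$ to the end of its zone has length at most $B_k$, and the values of $B$ along it sum to at most $2B_k$. Summing over zones gives (c). Part (d) follows from $F_k=8^{z_k}r_k$ and $r_k\le r_g$. ∎

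The blocks that handle a type form a sequence $k,p(k),\dots$, and its origin is in $\mathcal R_k$. By Lemma 1(b), these blocks lie in distinct zones. Moreover, the types in $A_g$ have origins in $\mathcal C_g$, as do the types handled by any block of $\mathcal C_g\setminus\{g\}$.

A booked type of $A_k^+$ is *stranded by $k$* if its time at the end of block $k$ is not in $S_k$.

**Lemma 2.** *Algorithm 1 has the following properties.*

- *(a) The elements of $S_k$ remain in $S$ throughout the blocks of $\mathcal R_k\setminus\{k\}$.*
- *(b) For each $k\in\mathcal C_g\setminus\{g\}$, take the types stranded by $k$ in one cell of $S_k$. Their total weight $\int m_i$, summed over $k$, is at most $16^{z_g}/15$. Each has $m_i\le16^{z_g}$.*
- *(c) All cells are admissible after Steps 1 and 2 of every block.*

*Proof.* Part (a) follows by induction. At $g\in\mathcal R_k\setminus\{k\}$, the protected set $S_{\lambda(g)}$ contains $S_k$, because $\lambda(g)\in\mathcal R_k$.

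We prove (b) and (c) together by induction on $g$. A type stranded by $k$ was booked before block $k$ and had $w_i>B_k$, so $\xi_k(w_i)=16^{-z_k}$. By (A2) and (A3) at $k$, both its weight and the total stranded weight in its cell are at most $16^{z_k}$. Only the first block of a zone can receive booked types. Summing over the zones before $z_g$ gives (b).

Step 1 adds a new time in each iteration, so it terminates with (A1) satisfied. A booked type of $A_g$ comes from a block $k$ with $p(k)=g$, and $S_k\subseteq S$ by (a). Either it has $w_i=0$ or it was stranded by $k$. Each current cell lies in one cell of $S_k$. Since $\xi_g\le16^{-z_g}$, part (b) gives (A2) and (A3). Step 2 preserves admissibility. ∎

For a booked type $i$, let $\tau_i$ be the earliest arrival time among $i$ and its witnesses.

**Lemma 3.** *The following bounds hold at the end of block $g$.*

- *(a) For $s<d<\infty$, the types of $A_g^+$ with $t_i\le s$ and $\phi_i\ge d$ have total weight at most $36F_g/(d-s)$.*
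- *(b) Every booked type of $A_g^+$ satisfies $m_i(\phi_i-\tau_i)\le2F_g$.*

*Proof.* A move at block $k$ stays within one cell of $S_k$. In each cell, the integral of weight times length of move is at most $3F_k$. The previously booked types, the newly booked types of $A_k$ and the adopted types each contribute at most $F_k$.

Put $\ell=d-s$. The moves of a type in (a) cover $[s,d]$, and they occur at blocks of $\mathcal C_g$ in distinct zones. So for some $j\ge0$, its move in zone $z_g-j$ overlaps $[s,d]$ in length at least $2^{-j-1}\ell$.

For a block $k$ in that zone, at most $2^{j+1}$ cells overlap $[s,d]$ this much. In each of them, such moves carry weight at most $3F_k2^{j+1}/\ell$. By Lemma 1(d), the total weight is at most
$$\frac{12F_g}{\ell}\Big(1+2\sum_{j\ge1}4^j8^{-j}\Big)=\frac{36F_g}{\ell}.$$

For (b), suppose that $i$ is booked at block $k$. Its witnesses are eligible and at least as heavy as $i$, so $m_i(\phi_i-\tau_i)\le F_k$ just after booking. By (A3), a later move at block $k'$ adds at most $F_{k'}$. The total is at most $F_g\sum_{j\ge0}8^{-j}\le2F_g$. ∎

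**Lemma 4.** *Let $v$ be a block and $s_2\in S_v\setminus S_{\lambda(v)}$. Let $s_1<s_2<s_3$ be consecutive in $S_v\cup\{-1,\infty\}$. Then $Q_v([s_1,s_3))\ge1/40$.*

*Proof.* Put $Q=Q_v([s_1,s_3))$, and suppose that $Q<1/40$. Consider the state after Step 2 of block $v$. We show that deleting $s_2$ leaves the cell $(s_1,s_3]$ admissible, which contradicts the termination of that step.

Condition (A1) holds because free types are undelayed and $Q<1$. It remains to consider the booked types of $A_v$ with $s_1<\phi_i<s_3$. For these, put $e_i=m_i\xi_v(s_3-\phi_i)$. We must show that every $e_i\le1$ and that $\int e_i\le1$. Call such a type *old* if $\tau_i<s_1$.

*Types that are not old.* Suppose that $\tau_i\ge s_1$ and $e_i>1$. The witnesses of $i$ have origins in $\mathcal C_v$, arrival times in $[s_1,\phi_i]$ and weights at least $m_i$. Each therefore contributes $q_v=1$ to the integral $Q$. They have measure $1$, so $Q\ge1$, a contradiction. Hence $e_i\le1$ for every type that is not old.

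*How old types arise.* While $s_1\in S$, no type can newly acquire the property of being booked with $\tau_i<s_1<\phi_i$. Indeed, moves do not cross departures, and booking places $\tau_i$ and $\phi_i$ in the same cell. There are thus no old types if $s_1=-1$. There are also none if $s_1\in S_{\lambda(v)}$, by Lemmas 1(a) and 2(a).

Otherwise, let $g\in\mathcal C_v$ be the block at which $s_1$ was last added to $S$. At that moment, every old type was already booked and had a time $\phi_i'>s_1$. Let $k(i)<g$ be the last block that had handled it. Then $k(i)\in\mathcal C_v\setminus\{v\}$ and $p(k(i))\ge g$.

Put $i$ in *group $g$* if $p(k(i))=g$, and in *group $k(i)$* otherwise. For each group $k$, define a time $d_k>s_1$ and a set $Y_k$ as follows.

- For $k=g$, let $d_g$ be the right end of the cell in which $s_1$ was opened. Let $Y_g$ be the founders of $s_1$.
- For $k<g<p(k)$, let $d_k$ be the right end of the cell of $S_k$ that contains $s_1$. Let $Y_k$ be the set adopted by $k$ in that cell. Note that $s_1\notin S_k$ by Lemma 2(a).

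The sets $Y_k$ are disjoint, because a type is adopted at most once and a type in $Y_k$ with $k<g$ skips block $g$. Their origins lie in $\mathcal C_v$.

We claim that if $d_k<\infty$, then
$$t_i\in[s_1,d_k]\ \text{ on }Y_k,\qquad \int_{Y_k}\min\{1,m_i/\omega_k\}\ge1,\qquad\text{where }\omega_k=\frac{F_k}{d_k-s_1}.\tag{4}$$
For $k=g$, this follows from Step 1.

For $k<g$, the maximality in Step 1 shows that some founder arrives exactly at $s_1$. Its origin lies in $\mathcal C_g\subseteq\mathcal R_k\setminus\{k\}$. If a block $k'\le k$ had adopted it, then $k\in\mathcal R_{k'}$, and it would have been assigned to $p(k')\ge p(k)>g$. So it was a rejected candidate at $k$. By Step 4, the types in $Y_k$ arrive no earlier than $s_1$ and satisfy $\int q_k(i,d_k-t_i)=1$. This proves (4).

*Old types in group $k$ with $\phi_i'<d_k$.* The interval $(s_1,d_k)$ contains no element of $S_{k(i)}$. For group $g$, this uses Lemma 2(a). These types were therefore stranded by $k(i)$, in a single cell for each value of $k(i)$. By Lemma 2(b), each has $e_i\le1$. Over all groups, they contribute at most $1/15$ to $\int e_i$.

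*Old types in group $k$ with $\phi_i'\ge d_k$.* Only groups with $d_k<s_3$ contain such types. For these groups, put $\zeta_k=\xi_v(s_3-d_k)$. Every $i\in Y_k$ satisfies
$$q_v(i,s_3-t_i)\ge\min\{1,m_i\zeta_k\}\ge\min\{1,\omega_k\zeta_k\}\,\min\{1,m_i/\omega_k\}.$$
By (4) and disjointness, $Q\ge\sum_k\min\{1,\omega_k\zeta_k\}$. Since $Q<1$, it follows that
$$\sum_k\omega_k\zeta_k\le Q.\tag{5}$$

An old type of the present kind belongs to $A_k^+$ and had time at least $d_k$ at the end of block $k$. It also has $e_i\le m_i\zeta_k$. Lemma 3(b) gives $m_i\le2\omega_k$, so $e_i\le2Q<1$. By Lemma 3(a), those with $t_i<s_1$ have total weight at most $36\omega_k$. By (5), their contribution to $\int e_i$ over all groups is at most $36Q$.

*Conclusion.* We have shown that every $e_i\le1$, which is (A3). Consequently, a type with $t_i\ge s_1$ has $e_i\le q_v(i,s_3-t_i)$, and these types contribute at most $Q$. Every type with $t_i<s_1$ is old. Therefore
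$$\int e_i\le Q+36Q+\frac1{15}<\frac{37}{40}+\frac1{15}<1 .$$
This is (A2), and the contradiction proves the lemma. ∎

**Number of departures.** Let $n_g=|S_g\setminus S_{\lambda(g)}|$. The intervals in Lemma 4 split into two families of disjoint intervals, according to the parity of the position of $s_2$ in $S_g$. Hence $n_g\le80\Lambda_g$.

We have $|S_g|=n_g+|S_{\lambda(g)}|$. Iterating, and using Lemma 1(a), gives $|S_g|\le\sum_{k:\,g\in\mathcal R_k}n_k$. By Lemma 1(c),
$$\sum_hb^h|S^h|\le\sum_gB_g|S_g|\le3\sum_kB_kn_k\le240\sum_kB_k\Lambda_k.\tag{6}$$

**Cost of the batches.** Give each type the following itinerary. For each block $g$ that handles it, the batch waits at the first hub that it visits in $\mathcal R_g$. It leaves at the time $\phi_i$ recorded at the end of block $g$, and passes through the rest of $\mathcal R_g$ without waiting. These runs cover its whole trip.

The value $V_t^a(x)$ is at most the expected cost of any fixed itinerary. Averaging over the label $y$, we can bound $\sum\mathrm EV_t^h(X_t^h)$ by the integral of the itinerary costs.

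In $\mathcal R_g$, the expected size of the batch is at most $m_i16^{-z_g}$. Let $w_i$ refer to the state before Step 3. There are two cases.

- A type that moves in Step 3 or 4 pays at most $m_i16^{-z_g}w_i=B_gm_i\xi_g(w_i)$ for waiting. By Lemma 2(a), it then uses only departures in the timetable.
- Any other type does not wait. By Lemma 1(c), it pays at most $\frac32B_g\min\{1,m_i16^{-z_g}\}$. If it is booked, or free and ineligible, this is at most $\frac32B_gq_g(i,w_i)$.

Consider a bounded cell, and measure costs in units of $\frac32B_g$. The previously booked types cost at most $1$, by (A2). The free types of $A_g$ cost at most $1$, by (A1), plus at most $1$ for the eligible types left free. The adopted types likewise cost at most $2$. Each of the $|S_g|$ bounded cells therefore costs at most $5$ units.

In the unbounded cell, no type moves or is adopted, and each type costs at most $q_g(i,\infty)$ units. The total is at most $2$, by (A1) and (A2), and also at most $Q_g([0,\infty))$. It is thus at most $2\Lambda_g$.

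Combining these bounds with (6),
$$\Phi(\mathcal S)\le\sum_gB_g\Big(\frac{17}2|S_g|+3\Lambda_g\Big)\le2043\sum_gB_g\Lambda_g .\qquad∎$$

## Appendix C: Proof of Theorem 3

Give each truck that joins at hub $a$ an independent variable $\eta$, uniform on $(0,\sigma_a]$. Let the truck visit hub $h\ge a$ exactly when $\eta\le\sigma_h$. This reproduces the exit process.

A truck is *marked for block $g$* if its origin is in $\mathcal C_g$ and $16^{-z_g-2}<\eta\le16^{-z_g-1}$. A truck with origin in $\mathcal C_g$ is marked with probability
$$\pi=\frac{15}{256}\,\frac{16^{-z_g}}{\sigma_a}.$$
A marked truck reaches the last hub of zone $z_g$. Each truck is marked for at most one block, because the blocks of one zone have disjoint catchments by Lemma 1(b).

For each $g$, fix a family of disjoint intervals that attains $\Lambda_g$. Lay out each zone so that hub $h$ corresponds to the segment $(D_h-b^h,D_h]$. A release at $h$ pays the length of this segment. To each pair $(g,J)$, charge two parts of the planner's loss:

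- the payments made in zone $z_g$, at times in $J$, for the stretch $(B_g/4,B_g/2]$;
- all waiting of the trucks that are marked for $g$ and arrive in $J$.

No part of the loss is charged twice.

Fix $J=[s,s')$. A marked truck first visits zone $z_g$ at a hub $h$ of block $g$. Since $D_h>B_g/2$, it covers the whole stretch. Suppose that some marked truck arriving in $J$ leaves the last hub of the zone before time $s'$. Then the first charge is at least $B_g/4$. Otherwise, every such truck waits at least $s'-t$, where $t$ is its arrival time. In both cases, the charge is at least $\frac{B_g}4\min\{1,Z\}$, where
$$Z=\sum_{\substack{\text{trucks marked for }g\\ \text{arriving at }t\in J}}\alpha_t,\qquad \alpha_t=\frac{\min(s'-t,B_g)}{B_g}.$$

The contributions $Z_{a,t}$ of different batches are independent. Given that a batch has type $i$ and size $x$, we have $x\pi\alpha_t=\frac{15}{256}m_i\xi_g(s'-t)$. Writing $q=q_g(i,s'-t)$, we obtain
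$$\mathrm E\big[e^{-Z_{a,t}}\mid i\big]=\big(1-\pi(1-e^{-\alpha_t})\big)^x\le e^{-(1-1/e)x\pi\alpha_t}\le e^{-q/28}\le1-\frac q{29}.$$
Averaging and multiplying over batches gives $\mathrm Ee^{-Z}\le e^{-Q_g(J)/29}$. Hence
$$\mathrm E\min\{1,Z\}\ge1-\mathrm Ee^{-Z}\ge\frac1{30}\min\{1,Q_g(J)\}.$$
Summing over all pairs $(g,J)$ proves the theorem. ∎

## Appendix D: Proof of Theorem 5

**Part 1.** Fix an integer $n\ge2$. Let $c=1$, $l^h=0$ and $b^h=b=n^n-1$. For $j=1,\dots,n$, a batch of $n^j$ trucks joins at hub $1$ at time $t_j$. Here $t_1=0$, $t_{j+1}-t_j=n^{n-j}$ and $T=t_n$.

In each interval $[t_j,t_{j+1})$, hub $1$ either makes a release or incurs a waiting cost of at least $n^n>b$. It must also release at $t_n$. Its own loss is therefore at least $nb$, with equality only if no truck waits. So it releases every batch immediately. The next hub sees the same arrivals, and by induction $L=nHb$.

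Holding all trucks at hub $1$ until $t_n$ instead gives
$$L^*\le Hb+n\cdot n^n\frac n{n-1}.$$
The ratio of $nHb$ to this bound tends to $H$ as $n\to\infty$.

**Part 2.** Let $x=4^H$, $c=1$, $b^h=x$, $l^h=3/4$ and $T+1=k2^H$. Let $x$ trucks join at hub $1$ at every time step.

Suppose first that hub $h$ releases all its trucks whenever $2^{h-1}$ divides $t+1$. It receives $x4^{1-h}(T+1)$ trucks in expectation, and each waits less than $2^{h-1}$ steps. Hence
$$L^*\le(T+1)\sum_h\big(x2^{1-h}+x4^{1-h}2^{h-1}\big)\le4x(T+1).$$

Now consider a policy as in the statement, and condition on the decisions of hub $1$. Divide time into windows of $k$ steps.

- If at least $x$ trucks are released from hub $1$ in a window, then each hub is reached by one of them with probability more than $1/2$. The expected release cost in the window is at least $xk^2/2$.
- Otherwise, at least $(j-1)x$ trucks wait after step $j$ of the window. This costs at least $xk(k-1)/2\ge xk^2/4$.

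Thus $\mathrm EL\ge xk(T+1)/4\ge\frac k{16}L^*$. ∎

## References

[1] A. Johansson, E. Nekouei, X. Sun, K. H. Johansson, and J. Mårtensson, "Hub-based platoon formation: Optimal release policies and approximate solutions," arXiv:2311.06604, 2023.

[2] A. Adler, D. Miculescu, and S. Karaman, "Optimal policies for platooning and ride sharing in autonomy-enabled transportation," in *Proc. WAFR*, 2016.

[3] A. Johansson, V. Turri, E. Nekouei, K. H. Johansson, and J. Mårtensson, "Truck platoon formation at hubs: An optimal release time rule," arXiv:2202.09119.

[4] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *J. ACM*, vol. 48, 2001.

[5] M. Bienkowski, J. Byrka, M. Chrobak, Ł. Jeż, J. Sgall, and G. Stachowiak, "Online control message aggregation in chain networks," in *Proc. WADS*, 2013.

[6] M. Bienkowski et al., "Online algorithms for multi-level aggregation," in *Proc. ESA*, 2016; arXiv:1507.02378.

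[7] S. Khanna, J. Naor, and D. Raz, "Control message aggregation in group communication protocols," in *Proc. ICALP*, 2002.

[8] C. F. Brito, E. Koutsoupias, and S. Vaya, "Competitive analysis of organization networks or multicast acknowledgment: How much to wait?" *Algorithmica*, vol. 64, 2012.

[9] Y. A. Pignolet, S. Schmid, and R. Wattenhofer, "Tight bounds for delay-sensitive aggregation," *Discrete Math. Theor. Comput. Sci.*, vol. 12, no. 1, 2010.

[10] M. Mari, M. Pawłowski, R. Ren, and P. Sankowski, "Online multi-level aggregation with delays and stochastic arrivals," arXiv:2404.09711, 2024.

[11] T. Lu, R. Ren, and S. Liu, "Stochastic aggregation with prescribed resources and additive delay," arXiv:2611.13757, 2026.

[12] D. R. Karger and M. Minkoff, "Building Steiner trees with incomplete global knowledge," in *Proc. FOCS*, 2000.

[13] N. Garg, A. Gupta, S. Leonardi, and P. Sankowski, "Stochastic analyses for online combinatorial optimization problems," in *Proc. SODA*, 2008.

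[14] R. Levi, R. O. Roundy, and D. B. Shmoys, "Primal-dual algorithms for deterministic inventory problems," *Math. Oper. Res.*, vol. 31, 2006.
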